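# Maximum Eavesdropper Distortion Without Wiretap Coding: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice wishes to convey a finite-alphabet i.i.d. source almost losslessly to Bob over a discrete memoryless broadcast channel, using a stochastic encoder. An eavesdropper, Eve, estimates the source from her channel output alone. Song, Soljanin, Cuff, Poor and Guan showed that, if Eve's channel is not less noisy than Bob's, her expected distortion can be driven to that of a blind guess at every rate below Shannon's limit. We give a short proof of this theorem that uses no wiretap code. Alice shifts the source cyclically and signals the shift by the position of a single pulse. Bob can locate the pulse and Eve cannot, and a variance bound turns her failure into maximum distortion. The only coding theorem invoked is Shannon's point-to-point theorem. The argument also covers a fixed, known multimode fiber in which Eve's weakest mode has a lower signal-to-noise ratio than Bob's modes.

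## I. Introduction

One way to judge a secrecy system is by how well an eavesdropper can reproduce the source. Her distortion need never exceed that of the best guess made without listening, so the legitimate users can at most hope to hold her to that level. The main theorem of Song, Soljanin, Cuff, Poor and Guan [1, Theorem 1] says that this costs nothing in rate, provided that the channel has positive secrecy capacity and the eavesdropper has no side information about the source.

Two ways of protecting a message should be distinguished. A message is *strongly secret* if its mutual information with the eavesdropper's observation tends to zero. It is *unguessable* if her probability of identifying it tends to zero. An unguessable message may leak most of its bits. The proof in [1] goes through strong secrecy, and much of its effort is spent establishing that property and converting it into a distortion bound.

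The point of this paper is that an unguessable cyclic shift is enough. Unguessability follows from the law of large numbers for a signal that needs no codebook. The proof then reduces to two elementary lemmas, both proved here in full.

Section II describes the general model and the multimode fiber (MMF) model. Section III compares the argument with earlier work and proves the theorem. Section IV treats the fiber, and Section V concludes.

## II. System Model

Logarithms are natural. We write $[1:N]=\{1,\dots,N\}$ and $x^+=\max(x,0)$. Relative entropy is $\mathrm{KL}(P\|Q)$, the $\ell$-fold product of $P$ is $P^\ell$, and $A-B-C$ denotes a Markov chain. The probability of correctly guessing $J$ from $V$ is

$$
p_g(J|V)\triangleq\max_{\hat\jmath(\cdot)}\mathbb P[\hat\jmath(V)=J]=\mathbb E\Big[\max_j\mathbb P[J=j\mid V]\Big].
$$

### A. General Broadcast Channel

The source $S^k$ is i.i.d. with distribution $P_S$, finite support $\mathcal S$ and entropy $H(S)>0$. Alice maps it to the input $X^n$ of a memoryless channel $P_{YZ|X}$ with finite alphabets. Her encoder may be stochastic, as in [1, Definition 2], but she shares no key with Bob. Bob forms $\hat S^k$ from $Y^n$. Eve knows the code and sees only $Z^n$.

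For a distortion measure $d:\mathcal S\times\mathcal T\to[0,\infty)$, the distortion of the best blind guess is

$$
\Delta\triangleq\inf_{t\in\mathcal T}\mathbb E[d(S,t)].
$$

**Definition 1.** A pair $(R,D)$ with $R>0$ is *achievable* if some sequence of codes with $n\to\infty$ and $k/n\to R$ satisfies $\mathbb P[\hat S^k\ne S^k]\to0$ and

$$
\liminf_{n\to\infty}\ \inf_{t_1(\cdot),\dots,t_k(\cdot)}\ \frac1k\sum_{i=1}^k\mathbb E\big[d(S_i,t_i(Z^n))\big]\ge D .
$$

Our construction works along every sequence of blocklengths with $k/n\to R$. In particular it works when $k/n=R$ exactly, which is the convention of [1].

### B. MMF Channel

With the noise normalized, the $M$-mode fiber of [1] is the memoryless channel on $\mathbb C^M$ given by

$$
Y=\sqrt{\mathrm{SNR}}\;\Psi X+\xi,\qquad Z=\sqrt{\mathrm{SNR}^e}\,\sqrt{\Phi}\;\Psi^eX+\xi^e. \tag{1}
$$

Here $\Psi$ and $\Psi^e$ are unitary, $\Phi=\mathrm{diag}(\phi_1,\dots,\phi_M)$ has positive diagonal, and $\xi,\xi^e$ are circularly symmetric Gaussian vectors with identity covariance. All parameters are fixed and known. Each mode $m$ obeys the power constraint

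$$
\frac1n\sum_{i=1}^n\big|X_i^{(m)}\big|^2\le1. \tag{2}
$$

## III. Theoretical Bounds

Let $C=\max_{P_X}I(X;Y)$ and $R_0=C/H(S)$. We use one classical result, in which no eavesdropper appears.

**Shannon's theorem** [2], [3]. *Let $k/n\to R$. If $R<R_0$, there are deterministic codes that convey $S^k$ over $n$ uses of $P_{Y|X}$ with block error probability tending to zero. If $R>R_0$, no codes do so, even with stochastic encoding.*

We first explain where the ingredients come from and what has been removed. The proof in [1] takes a superposition wiretap code from [4] and upgrades it to strong secrecy by means of a further construction from the literature. It joins this code to the random partition of type classes in [5], passing between mutual information and total variation to do so.

For a noiseless channel with a perfectly secret uniform key, Schieler and Cuff [6, Proposition 1] replaced the random partition by classes of cyclic shifts. That is the closest earlier argument, and the use of cyclic shifts for this purpose is theirs. Permuting a source under a key before an ordinary transmission scheme also appears in [7]. The shortest route to the theorem that we know from existing results is to deliver the key of [6] with a strongly secret wiretap code. That route still rests on the wiretap coding theorem [8], [9] in its strong form [10].

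The proof below removes that dependence. Lemma 2 extends the cyclic-shift argument to a key that is only unguessable, by a second-moment estimate of the kind familiar from privacy amplification [11]. Such a key can be sent by plain pulse-position signaling, whose relative entropy threshold (Lemma 1) is classical; see Verdú [12]. Pulse positions have been used for secret communication in [13], [14], with additional randomization to obtain secrecy. We need no such layer.

**Theorem 1** (Song et al. [1]). *In the model of Section II-A, suppose that $I(W;Y)>I(W;Z)$ for some $W-X-(Y,Z)$. Then $(R,D)$ is achievable whenever*

$$
R<R_0\quad\text{and}\quad D\le\Delta .
$$

*Conversely, every achievable pair satisfies $R\le R_0$ and $D\le\Delta$.*

**Remark 1.** The statement in [1] has $R<R_0$ in the converse as well. The argument given there yields $R\le R_0$, and strictness is false in general. For example, take a uniform binary source, a binary channel $Y=X$ and a constant $Z$. The hypothesis holds with $W=X$ uniform, and uncoded transmission achieves $(R_0,\Delta)$. Apart from this correction at the endpoint, Theorem 1 is the full statement of [1].

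For the converse, Shannon's theorem gives $R\le R_0$, and Eve's constant estimates give $D\le\Delta$.

For achievability, Alice sends a random index $J$ in a short preamble and then sends the source, shifted by $J$, with an ordinary code. Subsection A handles the preamble and Subsection B handles the shift.

### A. Channel Coding: Locating a Pulse

**Lemma 1.** *Let $P,Q$ be distributions on a common, not necessarily finite, alphabet with $\kappa=\mathrm{KL}(P\|Q)<\infty$. Fix $r>0$, put $N=\lceil e^{\ell r}\rceil$, and let $J$ be uniform on $[1:N]$. Given $J$, let $V=(V_1,\dots,V_N)$ consist of independent blocks, with $V_J\sim P^\ell$ and $V_j\sim Q^\ell$ for $j\ne J$. Then, as $\ell\to\infty$,*

$$
p_g(J|V)\to\begin{cases}1,& r<\kappa,\\ 0,& r>\kappa.\end{cases}
$$

*Proof.* Let $L_j=\frac{dP^\ell}{dQ^\ell}(V_j)$, and fix $a$ strictly between $r$ and $\kappa$. By the law of large numbers, $\frac1\ell\log L_J\to\kappa$ in probability.

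Suppose that $r<a<\kappa$, and guess an index with the largest $L_j$. An error requires that $L_J\le e^{\ell a}$, or that $L_j>e^{\ell a}$ for some $j\ne J$. Given $J$, each $L_j$ with $j\neq J$ has mean one. Markov's inequality and the union bound therefore give

$$
1-p_g(J|V)\le\mathbb P[L_J\le e^{\ell a}]+Ne^{-\ell a}\to0 .
$$

Suppose that $\kappa<a<r$, and let $A_1,\dots,A_N$ be the disjoint decision regions of an optimal guess. Given $J=j$, the observation $V$ has density $L_j$ with respect to $Q^{N\ell}$. Splitting according to whether $L_J>e^{\ell a}$, as in the usual strong converse argument, gives

$$
p_g(J|V)\le\mathbb P[L_J>e^{\ell a}]+\frac1N\sum_{j=1}^Ne^{\ell a}\,Q^{N\ell}(A_j)=\mathbb P[L_J>e^{\ell a}]+\frac{e^{\ell a}}N\to0 .\qquad\blacksquare
$$

### B. Source Coding: An Unguessable Shift

**Lemma 2.** *Let $(J,V)$ be independent of $S^k$, with $J\in[1:N]$ and $N\le k$. Define $U^k$ by $U_m=S_{m-J}$, with indices modulo $k$. Then, for every $i$ and every estimate $T$ such that $S_i-(U^k,V)-T$,*

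$$
\mathbb E[d(S_i,T)]\ge\Delta\Big(1-c\sqrt{p_g(J|V)}\Big),\qquad c\triangleq\sum_{s\in\mathcal S}P_S(s)^{-1/2}.
$$

*Proof.* Given $(J,V)$, the sequence $U^k$ is a fixed rearrangement of an i.i.d. sequence. Hence $U^k$ is i.i.d. with law $P_S$ and independent of $(J,V)$. Put $\pi_j=\mathbb P[J=j\mid V]$. Since $S_i=U_{i+J}$, the posterior law of $S_i$ is

$$
q(s)\triangleq\mathbb P[S_i=s\mid U^k,V]=\sum_{j=1}^N\pi_j\,\mathbf 1\{U_{i+j}=s\}.
$$

Given $V$, the weights are constants. The indicators have mean $P_S(s)$, and they are independent because $N\le k$ makes their indices distinct. As $\sum_j\pi_j^2\le\max_j\pi_j$, it follows that

$$
\mathbb E\big[(q(s)-P_S(s))^2\big]\le P_S(s)\,\mathbb E\Big[\sum_j\pi_j^2\Big]\le P_S(s)\,p_g(J|V).
$$

By the Cauchy–Schwarz inequality, the random variable $\eta\triangleq\sum_s|q(s)-P_S(s)|/P_S(s)$ satisfies $\mathbb E[\eta]\le c\sqrt{p_g(J|V)}$.

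For every $s$ we have $q(s)\ge(1-\eta)^+P_S(s)$. The Markov condition and $d\ge0$ then give

$$
\mathbb E[d(S_i,T)\mid U^k,V,T]=\sum_sq(s)\,d(s,T)\ge(1-\eta)^+\sum_sP_S(s)\,d(s,T)\ge(1-\eta)\Delta .
$$

Taking expectations proves the lemma. $\blacksquare$

### C. Achievability of Theorem 1

*Proof.* Fix $R<R_0$ and blocklengths with $k/n\to R$.

*Parameters.* The finite quantity $I(W;Y)$ is the average over $w$ of $\mathrm{KL}(P_{Y|W=w}\|P_Y)$, and likewise for $Z$. By the hypothesis, some $w$ satisfies

$$
\kappa_Z\triangleq\mathrm{KL}(P_{Z|W=w}\|P_Z)\;<\;\kappa_Y\triangleq\mathrm{KL}(P_{Y|W=w}\|P_Y)<\infty . \tag{3}
$$

(This is the familiar divergence form of "not less noisy"; cf. [15].) Choose $r\in(\kappa_Z,\kappa_Y)$ and set

$$
\ell=\Big\lfloor\frac{\log k}{2r}\Big\rfloor,\qquad N=\lceil e^{\ell r}\rceil .
$$

Then $\ell\to\infty$, $N\le\lceil\sqrt k\,\rceil\le k$ and $N\ell=o(n)$.

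*Encoding.* Alice draws $J$ uniformly from $[1:N]$ and sends a preamble of $N$ slots, each of length $\ell$. Its letters are drawn independently, from $P_{X|W=w}$ in slot $J$ and from $P_X$ in all other slots. Neither $J$ nor the preamble depends on the source.

In the remaining $n-N\ell$ channel uses she sends the shifted source $U^k$ of Lemma 2 with a code from Shannon's theorem. Such a code exists because $U^k$ is i.i.d. with law $P_S$ and $k/(n-N\ell)\to R<R_0$.

*Bob's error probability.* Bob's view of the preamble is that of Lemma 1 with $(P,Q)=(P_{Y|W=w},P_Y)$. Since $r<\kappa_Y$, he recovers $J$ with probability tending to one. He also decodes $U^k$ with probability tending to one, and he then undoes the shift.

*Eve's distortion.* Let $V$ be Eve's view of the preamble. Since $r>\kappa_Z$, Lemma 1 with $(P,Q)=(P_{Z|W=w},P_Z)$ gives $p_g(J|V)\to0$. The rest of $Z^n$ is generated from $U^k$ by fresh channel noise, so $S_i-(U^k,V)-Z^n$. Lemma 2 now gives, for every $i$ and every function $t_i$,

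$$
\mathbb E[d(S_i,t_i(Z^n))]\ge\Delta\Big(1-c\sqrt{p_g(J|V)}\Big).
$$

The right side depends on neither $i$ nor $t_i$, and it tends to $\Delta$. Averaging over $i$ completes the proof. $\blacksquare$

**Remark 2.** The preamble does not in general keep $J$ secret. Let $L_j$ be Eve's likelihood ratios, so that $\pi_j=L_j/\sum_mL_m$. Jensen's inequality, applied conditionally on $(J,L_J)$, gives

$$
I(J;V)=\mathbb E\Big[\log\frac{L_J}{\frac1N\sum_mL_m}\Big]\ge\ell\kappa_Z-\mathbb E\Big[\log\Big(1+\frac{L_J}N\Big)\Big]=\ell\kappa_Z-o(\ell).
$$

The last step holds because $\frac1\ell\log(1+L_J/N)$ is bounded, the alphabets being finite, and tends to zero in probability. Since $H(J)\sim\ell r$, Eve asymptotically learns at least a fraction $\kappa_Z/r$ of the key. When $\kappa_Z>0$, strong secrecy therefore fails, and the choice of $r$ can bring the leaked fraction arbitrarily close to one.

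### Example: Binary Symmetric Broadcast Channel

Let Bob and Eve have crossover probabilities $p_1<p_2<\frac12$. Take $W=X$ uniform and $w=1$. Then $\kappa_Y=\log2-h(p_1)$ and $\kappa_Z=\log2-h(p_2)$, where $h$ is the binary entropy function. The preamble is a string of fair coin flips in which one slot has been overwritten with ones. For a $\mathrm{Bern}(p)$ source with $0<p\le\frac12$, Eve's least expected Hamming distortion tends to $p$ at every rate below $(\log2-h(p_1))/h(p)$. This is the direct part of [1, Corollary 1].

## IV. Application to MMF

Lemmas 1 and 2 place no restriction on the channel alphabets. The same scheme therefore gives the fiber result [1, Theorem 7], including the power constraint.

**Theorem 2** (Song et al. [1]). *Consider the source and eavesdropper of Section II-A and the fixed, known channel (1) under the constraint (2). If $\min_m\phi_m<\mathrm{SNR}/\mathrm{SNR}^e$, then $(R,D)$ is achievable whenever*

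$$
R<\frac{M\log(1+\mathrm{SNR})}{H(S)}\quad\text{and}\quad D\le\Delta .
$$

*Proof.* Let $m$ minimize $\phi_m$, let $e_m$ be the $m$th coordinate vector, and put $x=(\Psi^e)^\dagger e_m$. In the preamble, Alice sends $x$ throughout slot $J$ and $0$ elsewhere. This respects (2) because $\|x\|=1$. The relative entropy between $\mathcal{CN}(\mu,I)$ and $\mathcal{CN}(0,I)$ is $\|\mu\|^2$, so (3) is replaced by

$$
\kappa_Z=\mathrm{SNR}^e\,\phi_m<\mathrm{SNR}=\kappa_Y .
$$

Multiplication by $\Psi^\dagger$ turns Bob's channel into $M$ parallel scalar complex Gaussian channels. On each of them, every rate below $\log(1+\mathrm{SNR})$ is attainable with vanishing maximal error and codewords of average power at most one [3, Ch. 9]. Thus the direct part of Shannon's theorem holds under (2) with $C=M\log(1+\mathrm{SNR})$. The rest of Section III-C applies unchanged. $\blacksquare$

## V. Conclusion

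Suppose that Eve sees only her channel output and that her channel is not less noisy than Bob's. Any reliable point-to-point code for a finite-alphabet i.i.d. source can then be made to force maximum expected distortion asymptotically, by adding a cyclic shift and a preamble of length $o(n)$. The modification does not depend on the distortion measure, and the bound holds at each source position. Strong secrecy plays no part, because it is enough that Eve cannot guess the shift.

We have not addressed the second scenario of [1], in which past source symbols are disclosed to Eve. As noted in [6], such disclosure quickly reveals a cyclic shift, so that scenario needs other methods.
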